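# Bayesian Regret Minimization in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately high-confidence Bayesian regret can be minimized in polynomial time in offline reinforcement learning. Consider a tabular MDP with a Dirichlet posterior over its transitions, effective horizon $H$, returns in $[0,1]$, and at least $N$ observations of each state-action pair. The optimal regret can be of order $\sqrt{H/N}$. We compute a policy whose regret is within $\tilde O(H/N)$ of the optimum on every instance, and we prove that error $cH/N$ is NP-hard for a constant $c>0$. The same threshold holds for the percentile criterion, for which earlier guarantees decay only as $1/\sqrt N$. For that criterion, the data need to cover only the competing policy.

## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from a fixed dataset. A Bayesian learner summarizes the data by a posterior over Markov decision processes (MDPs) and seeks a policy that does well with high posterior probability. Two objectives express this goal. The *percentile criterion* (Delage and Mannor, 2010) is a lower quantile of the return. The *high-confidence Bayesian regret* is an upper quantile of the gap to the optimal return. Both lead to non-convex problems.

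Petrik, Tennenholtz and Ghavamzadeh (2024) studied the second objective in Gaussian linear bandits, as a step toward offline RL. They showed that pessimism can increase regret and that randomization can reduce it. Their algorithm minimizes an upper bound on the regret. This leaves the question of how close an efficient algorithm can come to the best policy for a given posterior, especially when transitions are unknown.

Work on unknown transitions has concentrated on the percentile criterion. Delage and Mannor (2010) proved it NP-hard for general posteriors. For Dirichlet posteriors, they gave an approximation with error of order $1/\sqrt N$. Later methods use rectangular robust MDPs (Petrik and Russel, 2019; Behzadian et al., 2021) or a quantile Bellman operator (Lobo et al., 2023), whose asymptotic loss bound is again of order $1/\sqrt N$. This is the order of the posterior uncertainty itself, so such guarantees do not distinguish optimal hedging from none.

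We prove three results. Returns are scaled to $[0,1]$, and $L$ is a logarithm of the problem parameters.

1. A polynomial-time algorithm minimizes Bayesian regret to within $O(LH/N)$ on every instance, at exactly the requested confidence level (Theorem 5.1).
2. A deterministic polynomial-time algorithm matches the percentile value of every policy $\pi$ to within $O(L^2\kappa(\pi))$. Here $\kappa(\pi)\le H/N$ depends only on the data along $\pi$ (Theorem 5.2).
3. For both objectives, error $cH/N$ is NP-hard (Theorem 5.3).

The regret algorithm has two parts. First, up to error $O(LH/N)$, the RL problem *is* a Gaussian linear bandit whose arms are occupancy measures. This holds even when $N$ is far smaller than the number of states, so that the posterior is far from Gaussian. Second, that bandit can be optimized globally, because its non-convexity is locally confined to a bounded number of directions.

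Several tools come from earlier work. Expansions of a fixed policy's value appear in Mannor et al. (2007), bonuses of order $1/N$ in Kolter and Ng (2009), and Gaussian noise as a proxy for Dirichlet uncertainty in Osband and Van Roy (2017). We use the total-variance argument of Azar et al. (2013) and the leave-one-out MDPs of Agarwal et al. (2020). Our concavity lemma combines Ehrhard's inequality with the radial method of van Ackooij and Malick (2019). The ellipsoid behind our percentile algorithm has the dimension-free radius that Gupta (2019) identified for constraints concave in the parameter. Robust MDPs over non-rectangular sets are NP-hard in general (Wiesemann et al., 2013), and the efficient method of Li et al. (2023) has an error that grows with the non-rectangularity.

Sections 2 and 3 introduce the notation and the problem. Section 4 presents the reduction and the regret algorithm, and Section 5 states the guarantees and the lower bound. The proofs are in the appendices.

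## 2 Preliminaries

A tilde marks a random variable, and $\circ$ is the entrywise product. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(\alpha)$. The value-at-risk of a cost is
$$\operatorname{VaR}_\alpha[\tilde y]=\inf\{t:\mathbb P[\tilde y>t]\le1-\alpha\}.$$

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, which may change between occurrences. Running times count arithmetic operations and normal draws at unit cost. We treat linear and conic subproblems as solved exactly, although only inverse-polynomial accuracy is needed.

## 3 Bayesian Offline Reinforcement Learning

### 3.1 Problem Definition

The MDP has a finite state set $\mathcal S$ and a finite set $\mathcal X$ of state-action pairs $x=(s,a)$. Its initial distribution is $p_0$, its discount is $\gamma$, and $H=1/(1-\gamma)$. The rewards $r_x\in[0,1/H]$ are known, so all values lie in $[0,1]$.

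The transition rows have independent posteriors
$$\tilde p_x\sim\operatorname{Dirichlet}(N_x\bar p_x).$$
Here $\bar p_x$ is the posterior mean, which may have zero entries, and $N_x\ge1$ counts the observations of $x$, including the prior's pseudo-counts. The corresponding kernels are $\tilde P$ and $\bar P$. For a tolerance $\delta\in(0,1/2)$, let
$$N=\min_xN_x,\qquad n=\sum_xN_x,\qquad L=\log(2nH/\delta).$$

The class $\Pi$ consists of finite mixtures of stationary randomized policies: one component is drawn at the start and then followed. Let $J(\pi,P)$ be the expected discounted return, and let $J^\star(P)=\max_\pi J(\pi,P)$. The regret and the percentile value of a policy are
$$\mathfrak R_\delta(\pi)=\operatorname{VaR}_{1-\delta}\big[J^\star(\tilde P)-J(\pi,\tilde P)\big],\qquad \mathfrak P_\delta(\pi)=-\operatorname{VaR}_{1-\delta}\big[-J(\pi,\tilde P)\big].$$

Occupancy measures $\nu^\pi_x=\sum_t\gamma^t\,\mathbb P[x_t=x]$ are always taken under $\bar P$. They form a polytope $\mathcal O$, described by the usual flow equations. We measure the coverage of a policy by
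$$\kappa(\pi)=\sum_x\frac{\nu^\pi_x}{N_x}\in\Big[\frac1n,\frac HN\Big].$$
Finally, $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ denote variance and covariance under $\bar p_x$.

### 3.2 Baseline Algorithms

The greedy algorithm solves the mean MDP $\bar P$. Lower confidence bounds, state-action-rectangular robust MDPs and the quantile Bellman operator penalize each pair separately. All of them return deterministic policies, which already forces an error of order $\sqrt{H/N}$.

**Example 1.** Let $\gamma\ge1/2$. Two initial actions lead to two waiting states. Each waiting state exits to an absorbing state of value 1 with an independent $\operatorname{Beta}(N/H,N-N/H)$ probability. As $N$ grows, the two returns are asymptotically normal, with standard deviation $\varsigma$ of order $\sqrt{H/N}$. For $\delta=0.1$, either deterministic policy has regret about $\sqrt2\,z_{0.9}\,\varsigma\approx1.81\varsigma$. The uniform mixture has regret about $z_{0.95}\,\varsigma/\sqrt2\approx1.16\varsigma$. It also raises the percentile value by about $(1-2^{-1/2})z_{0.9}\,\varsigma$.

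## 4 Minimizing Regret through a Gaussian Bandit

This section replaces the unknown transitions by Gaussian rewards and then solves the resulting problem. The proofs are in Appendix B.

### 4.1 Reduction to a Linear Bandit

Let $v^\star$ be the optimal value function of $\bar P$, and let
$$\sigma_x=\gamma\sqrt{\operatorname{Var}_x(v^\star)/N_x}.$$
Consider the linear bandit with arms $\nu\in\mathcal O$ and parameter $r+\sigma\circ\tilde g$, where $\tilde g$ is a standard normal vector. Its optimal reward and its regret are
$$h(g)=\max_{\nu\in\mathcal O}\nu\cdot(r+\sigma\circ g),\qquad \rho(\nu)=\operatorname{VaR}_{1-\delta}\big[h(\tilde g)-\nu\cdot(r+\sigma\circ\tilde g)\big].$$

**Theorem 4.1.** *Every $\pi\in\Pi$ satisfies*
$$\mathfrak R_\delta(\pi)\ge\min_{\mathcal O}\rho-CLH/N.$$
*Conversely, for every $\nu\in\mathcal O$, steps 3 and 4 of Algorithm 1 produce a policy $\hat\pi\in\Pi$ with*
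$$\mathfrak R_\delta(\hat\pi)\le\rho(\nu)+CLH/N.$$

The theorem needs neither a gap between actions nor a unique optimal policy. This matters because hedging is useful precisely when several policies are nearly tied.

### 4.2 Optimization Algorithm

The constraint $\rho(\nu)\le q$ is a joint chance constraint with exponentially many dependent rows. The next lemma finds concavity in it once the mean return $\nu\cdot r$ is fixed.

**Lemma 4.2.** *Let $f:\mathbb R^d\to\mathbb R$ be convex, and let $F(u)=\mathbb P[f(\tilde g)\le u\cdot\tilde g]$. Consider a segment with unit direction $v$. Then $F$ is concave on the segment in either of the following cases.*

*(i) Both endpoints $u$ satisfy $F(u)\ge\Phi(\sqrt3)$.*

*(ii) For some $M>0$, both endpoints $u$ satisfy*
$$\mathbb P[f(\tilde g)\le u\cdot\tilde g\mid v\cdot\tilde g=y]\ge\Phi(3/M)\quad\text{whenever }|y|\le\sqrt{3+M^2/4}.$$

By (i), $\rho$ is quasi-convex on each slice $\{\nu\cdot r=m\}$ when $\delta\le0.04$. The threshold $\Phi(\sqrt3)$ also appears in Henrion and Strugarek (2008), for independent rows. Part (ii), combined with a search of bounded branching and logarithmic depth, handles all confidence levels above one half.

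**Proposition 4.3.** *Fix $\delta_0<1/2$. For $\delta\le\delta_0$ and $\epsilon>0$, a randomized algorithm finds, with probability at least $0.99$, a point $\nu\in\mathcal O$ with $\rho(\nu)\le\min_{\mathcal O}\rho+\epsilon$. Its running time is polynomial in $n,H,1/\delta,1/\epsilon$, with degree depending only on $\delta_0$.*

> **Algorithm 1: Regret minimization**
> 1. Solve the mean MDP and compute $\sigma$.
> 2. Find $\nu$ using Proposition 4.3 with $\epsilon=1/n$.
> 3. Set $g^1=0$. For $t=1,\dots,K$:
>    - Let $\pi^t$ be deterministic and optimal from every state for the kernel $\bar P$ and rewards $r+\sigma\circ g^t$.
>    - Let $g^{t+1}$ be $g^t-\eta\,\sigma\circ(\nu^{\pi^t}-\nu)$, clipped entrywise to $[-C_1\sqrt L,C_1\sqrt L]$.
> 4. Return the uniform mixture $\hat\pi$ of $\pi^1,\dots,\pi^K$.

Here $C_1$ is a large absolute constant, and $K$ and $\eta$ are set in fact (F3) of Appendix A. Step 3 replaces $\nu$ by policies that are nearly optimal from every state, for which the Gaussian model is accurate.

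## 5 Regret Analysis

We now state the guarantees and show that their order cannot be improved. The remaining proofs are in Appendix C.

### 5.1 Sample-Based Optimality Bound

Theorem 4.1 and Proposition 4.3 together give our main result.

**Theorem 5.1.** *Fix $\delta_0<1/2$ and let $\delta\le\delta_0$. Algorithm 1 runs in time polynomial in $n,H,1/\delta$. With probability at least $0.99$ over its own randomness, its output satisfies*
$$\mathfrak R_\delta(\hat\pi)\le\inf_{\pi\in\Pi}\mathfrak R_\delta(\pi)+C\,\frac{H\log(2nH/\delta)}{N}.$$

Up to the logarithm, the error is the square of the error of the baselines in Example 1. The numbers of states and actions enter only through the logarithm. The dependence on $N$ is the tabular counterpart of the uniform coverage assumption of Petrik et al. (2024).

### 5.2 Percentile Criterion under Partial Coverage

For the percentile criterion, uniform coverage is unnecessary. Equip arrays $G=(G_x)_{x\in\mathcal X}$, where $G_x\in\mathbb R^{\mathcal S}$, with the semi-inner product
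$$\langle G,G'\rangle=\sum_x\operatorname{Cov}_x(G_x,G'_x)/N_x.$$
Algorithm 2 plays against an adversary who tilts all rows using one shared budget $z_{1-\delta}$. Its local penalty is of order $1/N_x$, in place of the customary $1/\sqrt{N_x}$.

> **Algorithm 2: Percentile optimization**
>
> Set $\lambda=C_2L^2$ for a large constant $C_2$, and set $w^1=0$. For $t=1,\dots,K$:
> 1. Define a kernel by $q_x(s')\propto\bar p_x(s')\big[1+(w^t_x(s')-\bar p_x\cdot w^t_x)/N_x\big]_+$.
> 2. Solve the MDP with kernel $q$, rewards $r_x-\lambda/N_x$, and an extra action that quits with value 0. Let $v^t$ be its optimal value function and $\pi^t$ a deterministic optimal policy.
> 3. Set $G^t_x=\gamma\nu^{\pi^t}_xv^t$. Let $w^{t+1}$ be the projection of $w^t-\eta G^t$ onto $\{\|w\|\le z_{1-\delta}\}$.
>
> Return the uniform mixture $\hat\pi$ of the $\pi^t$, with quitting replaced by any action.

**Theorem 5.2.** *For every $\delta\in(0,1/2)$, Algorithm 2 runs in time polynomial in $n,H,\log(1/\delta)$, and*
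$$\mathfrak P_\delta(\hat\pi)\ge\mathfrak P_\delta(\pi)-CL^2\kappa(\pi)\qquad\text{for all }\pi\in\Pi.$$

For example, suppose that a deterministic $\pi$ satisfies $\nu^\pi_x/H\le C^\pi N_x/n$, the single-policy concentrability condition of Rashidinejad et al. (2022). Then the loss against $\pi$ is $\tilde O(HC^\pi|\mathcal S|/n)$.

### 5.3 Limitation of Polynomial-Time Algorithms

**Theorem 5.3.** *There are absolute constants $c,C>0$ with the following property. Fix $\delta\in(0,1/2)$, a rational $\gamma\ge1/2$, and an integer $N\ge CH$. On instances with minimum count $N$, it is NP-hard to find $\hat\pi\in\Pi$ satisfying either*
$$\mathfrak R_\delta(\hat\pi)\le\inf_\Pi\mathfrak R_\delta+cH/N\qquad\text{or}\qquad\mathfrak P_\delta(\hat\pi)\ge\sup_\Pi\mathfrak P_\delta-cH/N.$$
*The same holds when $H$ and $N$ grow polynomially with the size of the formula in the reduction.*

The hard instances use uniform priors on known sets of successors and at most three actions per state. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 5.1 is optimal up to the factor $L$, and Theorem 5.2 up to $L^2$. The obstacle is that using an uncertain transition twice adds a variance term of order $H/N$ to the expected return. Arranging such repetitions is a combinatorial problem.

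## 6 Conclusion

For both high-confidence objectives in tabular Bayesian offline RL, the best accuracy attainable in polynomial time is $H/N$, up to logarithms. Some limitations remain. The regret theorem needs uniform coverage, and we do not compare with policies that keep learning after deployment. The degree of the polynomial in Proposition 4.3 comes from a compactness argument, and we make no claim that this algorithm is practical.

## A Technical Background and Lemmas

Auxiliary symbols are local to each proof. We say that a bound holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-cL}$, where $c$ can be made any fixed constant by enlarging the constants in the bound. Polynomially many such bounds hold simultaneously.

Such bounds also pass to arbitrary mixtures at an additive cost of $1/n$. Indeed, all our error terms have second moments polynomial in $n$ and $H$. The expected excess over the bound is therefore at most $\operatorname{poly}(n,H)e^{-cL/2}$, and Markov's inequality applies to its average.

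We use three standard facts.

**(F1)** If $f(y,g)$ is jointly convex, then $(y,t)\mapsto\Phi^{-1}(\mathbb P[f(y,\tilde g)\le t])$ is concave, meaning that its hypograph is convex. This is the inequality of Ehrhard (1983), applied to the sublevel sets of $f$.

**(F2)** If $f$ is $\ell$-Lipschitz, Gaussian isoperimetry shows that $t\mapsto\operatorname{VaR}_{\Phi(t)}[f(\tilde g)]$ is $\ell$-Lipschitz. Thus changing $\delta$ by $\beta\le\delta/2$ changes $\operatorname{VaR}_{1-\delta}[f(\tilde g)]$ by $O(\ell\beta/\delta)$. When $\ell\le\operatorname{poly}(n,H)$, a w.h.p. inequality between a random variable and $f(\tilde g)$ therefore implies the same inequality between their VaRs, up to $1/n$.

**(F3)** Consider projected online gradient descent on a convex set of diameter at most $D$, with affine losses whose gradients have norm at most $\Gamma$. With step $\eta=D/(\Gamma\sqrt K)$, its average loss exceeds that of any fixed point by at most $D\Gamma/\sqrt K$ (Zinkevich, 2003). We take $K=\lceil(nD\Gamma)^2\rceil$. In Algorithm 1, $D=2C_1\sqrt{nL}$ and $\Gamma=2\sqrt{2H}$. In Algorithm 2, $D=2z_{1-\delta}$ and $\Gamma=H$.

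Write
$$\Delta_x=\tilde p_x-\bar p_x,\qquad b_x(v)=\sqrt{L\operatorname{Var}_x(v)/N_x}+L/N_x.$$

**Lemma A.1.** *Let $v$ be fixed with $\|v\|_\infty\le1$, and let $s^2=\operatorname{Var}_x(v)$. For each even $q\ge2$, there is a coupling with a standard normal $\tilde g$ such that*
$$\big\|\Delta_x\cdot v-s\tilde g/\sqrt{N_x}\big\|_q\lesssim q/N_x.$$
*In particular, for $q$ of order $L$, w.h.p. this difference is $O(L/N_x)$ and $|\Delta_x\cdot v|\lesssim b_x(v)$.*

*Proof.* Drop the index $x$ and center $v$, so that $|v|\le2$. For any vector $w$ and $Y=\Delta\cdot w$, integration by parts for the Dirichlet law (see Gan et al., 2017) gives
$$\mathbb E[Y\psi(Y)]=\mathbb E[\operatorname{Var}_{\tilde p}(w)\,\psi'(Y)]/N.\tag{1}$$

Let $X=\tilde p\cdot v$ and $Q=\tilde p\cdot v^2$. Then $\operatorname{Var}_{\tilde p}(v)\le Q$ and $\operatorname{Var}_{\tilde p}(v^2)\le4Q$. Identity (1) gives $\mathbb EQ^j\le(s^2+4j/N)\,\mathbb EQ^{j-1}$, so $\|Q\|_j\le s^2+4j/N$. Taking $\psi(Y)=Y^{q-1}$ and using Hölder's inequality gives $\|Y\|_q^2\le(q/N)\|\operatorname{Var}_{\tilde p}(w)\|_{q/2}$. Hence
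$$\|X\|_q+\|Q-s^2\|_q\lesssim s\sqrt{q/N}+q/N.\tag{2}$$

If $s^2\le q/N$, any coupling works. Otherwise, by (1), the variable $\sqrt NX/s$ has the Stein kernel $\tau=\mathbb E[Q-X^2\mid X]/s^2$. Since $|X|\le2$, (2) gives $\|\tau-1\|_q\lesssim\sqrt{q/N}/s$. A centered real variable with Stein kernel $\tau$ is within $q$-Wasserstein distance $C\sqrt q\,\|\tau-1\|_q$ of the standard normal (Ledoux et al., 2015, Section 3.2). Rescaling proves the bound, and Markov's inequality gives the last claim. ∎

For a stationary policy $\pi$, let $\tilde v^\pi$ and $\bar v^\pi$ be its value functions under $\tilde P$ and $\bar P$. Let $\tilde v^\star$ be the optimal value function of $\tilde P$. Define
$$\nu[e]=\sum_x\nu^\pi_xe_x,\qquad T(w)=\gamma^2\sum_x\nu^\pi_x\operatorname{Var}_x(w).$$
A subscript $s$ means that the chain starts at $s$, and a function of the state is also viewed as a function of $x=(s,a)$. By the Cauchy–Schwarz inequality, with $\kappa=\kappa(\pi)$,
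$$\gamma\,\nu[b(w)]\le\sqrt{L\kappa\,T(w)}+L\kappa.\tag{3}$$
We say that $w$ has *residual* $e$ if $w(s)=\sum_a\pi(a|s)(e_x+\gamma\bar p_x\cdot w)$ for all $s$.

**Lemma A.2.** *If $w$ has residual $e$, then $w(s)=\nu_s[e]$, and $T(w)\le2\nu[we]$ for every initial distribution. In particular, $T(\bar v^\pi)\le2$ and $T(v^\star)\le2$.*

*Proof.* The first claim follows by iteration. The flow equations give $\gamma^2\sum_x\nu_x\,\bar p_x\cdot w^2\le\nu[w^2]$. With $e(s)=\sum_a\pi(a|s)e_x$, Jensen's inequality gives
$$\sum_a\pi(a|s)(\gamma\bar p_x\cdot w)^2\ge(w(s)-e(s))^2\ge w(s)^2-2w(s)e(s).$$
Subtracting proves the second claim. The last follows because $\bar v^\pi$ and $v^\star$ lie in $[0,1]$ and have nonnegative residuals. ∎

**Lemma A.3.** *Let $\tilde v$ be $\tilde v^\star$, or $\tilde v^\pi$ for a fixed stationary $\pi$. For fixed $u\in[0,1]^{\mathcal S}$, w.h.p.*
$$|\Delta_x\cdot(\tilde v-u)|\lesssim b_x(\tilde v-u)\quad\text{for all }x.$$
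*The same holds for each layer of an MDP with two copies of the state space that share the rows $\tilde p_x$.*

*Proof.* Fix $x$. Wherever the Bellman equation uses row $x$, replace the continuation value by a constant in $[0,1]$. This introduces at most two constants $t$. The resulting value function $v^t$ is independent of $\tilde p_x$ and is 1-Lipschitz in $t$ in the supremum norm. It equals $\tilde v$ when $t$ consists of the true continuation values.

Condition on the other rows, and apply Lemma A.1 to $v^t-u$ for all $t$ in a grid of mesh $1/n$. Rounding $t$ changes both sides by $O(L/N_x)$, because $N_x\le n$. ∎

The next lemma is deterministic. It is what makes partial coverage possible.

**Lemma A.4.** *Suppose that $u\in[0,1]^{\mathcal S}$ has residual $r+e$, where*
$$|e_x|\lesssim\gamma\sqrt{L\operatorname{Var}_x(u)/N_x}+c_x,\qquad c_x\ge L/N_x.$$
*Then $w=u-\bar v^\pi$ satisfies $w(s)^2\lesssim\nu_s[c]$ and $T(w)\lesssim L\,\nu[c]+1/n$.*

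*Proof.* The function $w$ has residual $e$, and $|w|\le1$. Put $E=\nu_s[|e|]$. Lemma A.2 gives $T_s(u)\lesssim1+E$. By the Cauchy–Schwarz inequality,
$$E\lesssim\sqrt{\nu_s[c]\,(1+E)}+\nu_s[c],$$
so $E\lesssim\sqrt{\nu_s[c]}+\nu_s[c]$. Since $|w(s)|\le\min(1,E)$, the first claim follows.

Next apply the AM–GM inequality to $T(w)\le2\nu[|w||e|]$, using $\operatorname{Var}_x(u)\le2\operatorname{Var}_x(w)+2\operatorname{Var}_x(\bar v^\pi)$. With the first claim, this gives
$$T(w)\le\tfrac12T(w)+C\nu[c]+C\sum_{x=(s,a)}\nu_x\min(1,\nu_s[c])\,\gamma^2\operatorname{Var}_x(\bar v^\pi).$$
View discounting as killing the chain with probability $1-\gamma$ at each step. By the Markov property, the killed chain reaches $\{s:\nu_s[c]\ge\ell\}$ with probability at most $\nu[c]/\ell$. From that time on, it accumulates expected variance at most $\max_sT_s(\bar v^\pi)\le2$. The last sum is therefore at most
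$$2\int_0^1\min(1,\nu[c]/\ell)\,d\ell\le2/n+2\nu[c]\log n.\qquad∎$$

**Lemma A.5.** *Fix a stationary $\pi$ and $u\in[0,1]^{\mathcal S}$. W.h.p., $\|\tilde v^\pi-\bar v^\pi\|_\infty\lesssim\sqrt{LH/N}$ and*
$$\big|J(\pi,\tilde P)-J(\pi,\bar P)-\gamma\,\nu[\Delta\cdot u]\big|\lesssim\sqrt{L\kappa\,T(u-\bar v^\pi)}+L^{3/2}\kappa+1/n.$$

*Proof.* The function $\tilde v^\pi$ has residual $r_x+\gamma\Delta_x\cdot\tilde v^\pi$. By Lemma A.3 with the zero vector, it satisfies Lemma A.4 with $c_x=L/N_x$. This gives the first claim and $T(\tilde v^\pi-\bar v^\pi)\lesssim L^2\kappa+1/n$. The left side of the second claim equals $\gamma|\nu[\Delta\cdot(\tilde v^\pi-u)]|$. Bound it using Lemma A.3, inequality (3), and the triangle inequality for $\sqrt T$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

Let $B=\sqrt{LH/N}$, and let $\pi_0$ be optimal for $\bar P$. Define
$$\xi_x=\gamma\Delta_x\cdot v^\star,\qquad d_x=v^\star(s)-r_x-\gamma\bar p_x\cdot v^\star\ge0.$$
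Lemma A.2 and the Cauchy–Schwarz inequality give $\nu_s[\sigma]\le\sqrt{2H/N}$ for every policy and state. Couple each row with its own normal $\tilde g_x$ by Lemma A.1, independently across rows. W.h.p., for all policies and states,
$$\|\tilde g\|_\infty\le C_1\sqrt L,\qquad\nu_s[|\xi-\sigma\circ\tilde g|]\lesssim B^2,\qquad\nu_s[|\xi|]\lesssim B+B^2.\tag{4}$$
In particular, $0\le\min\rho\le\rho(\nu^{\pi_0})\lesssim B$. Since $0\le\mathfrak R_\delta\le1$, the theorem is trivial unless $B$ is below a small constant, which we now assume.

*Step 1: the optimal return.* Let $w=\tilde v^\star-v^\star$ and $\zeta_x=\gamma\Delta_x\cdot w$. Then $\tilde v^\star$ is the optimal value function for the kernel $\bar P$ and rewards $r+\xi+\zeta$. Let $\pi_1$ and $\pi_2$ be optimal from every state under $\bar P$, for the rewards $r+\xi$ and $r+\xi+\zeta$ respectively. Let $Z$ be the maximum of $\nu_s[|\zeta|]$ over all states and the policies $\pi_0,\pi_1,\pi_2$.

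Comparing these policies with one another gives $\|w\|_\infty\lesssim B+Z$. It also gives $\nu_s[d]=v^\star(s)-\bar v^{\pi_i}(s)\lesssim B+Z$ for each of them.

Let $\tilde d\ge0$ be the analogue of $d$ for $\tilde P$. Under any policy, $w$ has residual $\tilde d-d+\xi+\zeta$. This residual sums to $w(s)$, so $\nu_s[\tilde d]\lesssim B+Z$ for the three policies. Lemma A.2 now gives $T_s(w)\lesssim(B+Z)^2$. By Lemma A.3 and (3),
$$Z\lesssim B(B+Z)+B^2.$$
Since $B$ is small, $Z\lesssim B^2$. Comparing $\pi_1$ with $\pi_2$ and using (4) yields
$$|J^\star(\tilde P)-h(\tilde g)|\lesssim B^2.\tag{5}$$

*Step 2: uniformly near-optimal policies.* Fix a stationary $\pi$ with $\|v^\star-\bar v^\pi\|_\infty\lesssim B$. Now let $w=\tilde v^\pi-v^\star$, $\zeta_x=\gamma\Delta_x\cdot w$ and $Z=\max_s\nu_s[|\zeta|]$. The residual of $w$ is $\xi+\zeta-d$, and $\nu_s[d]\lesssim B$. As before, $\|w\|_\infty\lesssim B+Z$ and $T_s(w)\lesssim(B+Z)^2$, so $Z\lesssim B^2$. Thus w.h.p.
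$$|J(\pi,\tilde P)-\nu^\pi\cdot(r+\sigma\circ\tilde g)|\lesssim B^2.\tag{6}$$

*Step 3: arbitrary policies.* For a stationary $\pi$, let
$$\mathcal B=\{s:\bar v^\pi(s)<v^\star(s)-C_3B\}.$$
For a large constant $C_3$, Lemma A.5 gives $\tilde v^{\pi_0}\ge\tilde v^\pi$ on $\mathcal B$ w.h.p. Let $\pi'$ follow $\pi$ until it enters $\mathcal B$, and follow $\pi_0$ from then on. Then $J(\pi',\tilde P)\ge J(\pi,\tilde P)$ w.h.p.

The policy $\pi'$ is stationary in the two-layer MDP that records whether $\mathcal B$ was visited before the current step. Its value under $\bar P$ equals $v^\star$ on $\mathcal B$ and in the second layer. Elsewhere its value is at least $\bar v^\pi\ge v^\star-C_3B$. Step 2 therefore applies, using the two-layer form of Lemma A.3. The occupancy of $\pi'$, summed over the layers, is a point $\nu'\in\mathcal O$, and w.h.p.
$$J(\pi,\tilde P)\le\nu'\cdot(r+\sigma\circ\tilde g)+CB^2.$$
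This extends to mixtures by averaging, since $\mathcal O$ is convex. Together with (5) and (F2), it proves the first claim.

*Step 4: the output policy.* Step 3 of Algorithm 1 is online gradient descent on the losses
$$\ell_t(g)=(\nu^{\pi^t}-\nu)\cdot(r+\sigma\circ g).$$
Optimality of $\pi^t$ gives $\ell_t(g^t)\ge0$. By (F3), $(\nu^{\hat\pi}-\nu)\cdot(r+\sigma\circ g)\ge-1/n$ whenever $\|g\|_\infty\le C_1\sqrt L$.

The perturbation $\sigma\circ g^t$ changes every policy's value by $O(B)$, so each $\pi^t$ satisfies the hypothesis of Step 2. Combining (4), (5), (6) and (F2) proves the second claim. ∎

### B.2 Proof of Lemma 4.2

Subtract a linear function from $f$, so that the segment is $\{tv:0\le t\le t_1\}$. Let
$$\Psi(y,c)=\Phi^{-1}\big(\mathbb P[f(\tilde g)\le c\mid v\cdot\tilde g=y]\big).$$
By (F1), the set $\mathcal C=\{(y,y',c):y'\le\Psi(y,c)\}$ is convex. Moreover, $F(tv)$ is the standard Gaussian measure of the planar convex set
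$$\mathcal C_t=\{(y,y'):(y,y',ty)\in\mathcal C\}.$$

Let $o=(0,-M)$, with $M=0$ in case (i). Let $\mathcal D$ be the disc $\{p\in\mathbb R^2:p\cdot(p-o)<3\}$, which contains $o$. Both $\mathcal C_0$ and $\mathcal C_{t_1}$ contain $\mathcal D$. In case (i), this holds because a convex set that misses a point of $\mathcal D$ lies in a half-plane of measure below $\Phi(\sqrt3)$. In case (ii), it holds because all points of $\mathcal D$ satisfy $|y|\le\sqrt{3+M^2/4}$ and $y'\le3/M$.

For a unit vector $\omega\in\mathbb R^2$, let $1/s_t(\omega)$ be the length inside $\mathcal C_t$ of the ray from $o$ in direction $\omega$. Define $s_{\mathcal D}(\omega)$ in the same way. The first coordinate of $o$ is zero, so $s_t(\omega)$ is the Minkowski gauge of $\mathcal C-(o,0)$ at the point $(\omega,t\omega_1)$. It is therefore convex in $t$. It is at most $s_{\mathcal D}(\omega)$ at both endpoints, and hence throughout.

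In polar coordinates about $o$,
$$F(tv)=\frac1{2\pi}\int\Theta_\omega(s_t(\omega))\,d\omega,\qquad\Theta_\omega(s)=\int_0^{1/s}\ell\,e^{-\|o+\ell\omega\|^2/2}\,d\ell.$$
With $\ell=1/s$ and $p=o+\ell\omega$, we have $-\Theta_\omega'(s)=\ell^3e^{-\|p\|^2/2}$. The logarithmic derivative of this expression in $\ell$ is $(3-p\cdot(p-o))/\ell$, which is nonpositive outside $\mathcal D$. Thus $\Theta_\omega$ is concave and nonincreasing on $[0,s_{\mathcal D}(\omega)]$. Every integrand is therefore concave in $t$. ∎

### B.3 Proof of Proposition 4.3

We first show that two moments detect whether a convex set depends on a direction. A related principle underlies the algorithm of Vempala (2010).

**Lemma B.1.** *For all $Y,\epsilon>0$ there is $\eta>0$, independent of the dimension, with the following property. Let $A$ be convex, let $v$ be a unit vector, and let $\tilde y=v\cdot\tilde g$. If*
$$|\mathbb E[1_A\tilde y]|+|\mathbb E[1_A(\tilde y^2-1)]|\le\eta,$$
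*then $p(y)=\mathbb P[A\mid\tilde y=y]$ satisfies $\mathbb E|p(\tilde y)-\mathbb P[A]|\le\epsilon$, and $p(y)\ge\mathbb P[A]-\epsilon$ for $|y|\le Y$.*

*Proof.* The function $p$ is unimodal by Ehrhard's inequality. Take a sequence of counterexamples with $\eta\to0$. By Helly's selection theorem, a subsequence converges pointwise to a unimodal function $p$, with Gaussian mean $\mu$. Then $p-\mu$ is orthogonal to all polynomials of degree at most two.

The set $\{p>\mu\}$ is an interval. Some nonzero polynomial of degree at most two is nonnegative on it and nonpositive elsewhere. Hence $p=\mu$ almost everywhere. Dominated convergence gives the first conclusion along the subsequence. Unimodality, applied between points $y_1<-Y$ and $y_2>Y$ at which $p=\mu$, gives the second. This is a contradiction. ∎

*Reduction to maximizing a probability.* Divide $r$ and $\sigma$ by $\sqrt{2H}$, so that $\nu\cdot r\in[0,1]$ and $\|\sigma\circ\nu\|\le1$. Assume $\epsilon\le1/10$, and put
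$$\beta=\min\{\epsilon\delta,\ (1/2-\delta_0)/2\},\qquad\tau=\epsilon/\sqrt{2\log(1/\beta)}.$$
With an extra independent normal $\tilde g_0$, let $\tilde f=h(\tilde g)+\tau\tilde g_0$. For $m\in[0,1]$ and $|c|\lesssim\sqrt{n/\delta}$ on grids of mesh $\epsilon$, define
$$U=\{\sigma\circ\nu:\nu\in\mathcal O,\ \nu\cdot r\ge m\},$$
$$F(u)=\mathbb P[\tilde f-u\cdot\tilde g\le c]=\mathbb E\,\Phi\Big(\frac{c+u\cdot\tilde g-h(\tilde g)}\tau\Big).$$
The function $F$ is $1/\tau$-Lipschitz. One MDP solution gives an unbiased sample of its gradient, with second moment at most $n/\tau^2$.

Let $\nu^*$ minimize $\rho$, and let $m^*=\nu^*\cdot r$. Some grid pair satisfies $0\le m^*-m\le\epsilon$ and $\epsilon\le c-m^*-\rho(\nu^*)\le2\epsilon$. For this pair,
$$\max_UF\ge1-\delta-\beta\ge\alpha_0:=3/4-\delta_0/2>1/2.$$
Suppose that $u=\sigma\circ\nu$, with $\nu\cdot r\ge m$, maximizes $F$ over $U$ to within $\beta$. Then $\mathbb P[h(\tilde g)-u\cdot\tilde g\le c+\epsilon]\ge1-\delta-3\beta$. By (F2), $\rho(\nu)\le\rho(\nu^*)+O(\epsilon)$.

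Also by (F2), empirical quantiles estimate $\rho$ to within $\epsilon$ from polynomially many samples. It therefore suffices to list polynomially many candidates that include such a $u$. Let $u^*$ maximize $F$ over $U$.

*The search.* Choose constants $1/2<\alpha_2<\alpha_1<\alpha_0$. Set $M=3/\Phi^{-1}(\alpha_2)$ and $Y=\sqrt{3+M^2/4}$. Choose an integer $k$ with
$$\mathbb P[2Y+2|\tilde g_0|>k]\le(\alpha_1-\alpha_2)/2.$$
Let $\eta$ be a small constant such that $1/\eta\ge k$ is an integer. A node of the search is a pair $(u_0,R)$ with $u_0\in U$. The root has $R=2$. At each node we list $u_0$, and we stop if $R\le\beta\tau$. Otherwise we perform three steps.

1. Let $\tilde t=(\tilde f-u_0\cdot\tilde g-c)/R$, and consider the convex events $A_j=\{\tilde t\le j\eta\}$ for integers $|j|\le\eta^{-2}$. Estimate the vectors $\mathbb E[1_{A_j}\tilde g]$ and the matrices $\mathbb E[1_{A_j}(\tilde g\tilde g^{\mathsf T}-I)]$ to accuracy $\eta$, in Euclidean and Frobenius norm. Let $V$ be spanned by the estimated vectors and by the eigenvectors of the estimated matrices whose eigenvalues exceed $\eta$ in absolute value. Let $P_V$ be the orthogonal projection onto $V$.

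2. Cover the unit ball of $V$ by cubes of diameter $\beta\tau/4$. For each cube, with center $a$, run projected stochastic gradient ascent on $u\mapsto F(a+P_{V^\perp}u)$ over
$$\{u\in U:\|u-u_0\|\le R,\ P_Vu\in\text{cube}\},$$
if this set is nonempty. Use enough steps to reach accuracy $\beta/2$ on a concave objective, and list the result.

3. Create the child $(u_0,R/2)$. For each $e$ in a $1/2$-net of the unit sphere of $V$, create a child with radius $(1-\eta^2/32)R$, centered at the projection of $u_0+\eta Re/4$ onto $U$.

By Bessel's inequality, the vectors and matrices in step 1 have norm at most $\sqrt2$. Hence $\dim V$ is bounded in terms of $\eta$ alone. The tree thus has bounded branching and depth $O(\log(1/\beta\tau))$, and each node takes polynomial time. With polynomially many samples, all estimates and all ascents on concave objectives succeed with probability at least $0.99$.

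By the choice of $V$, every unit vector $v$ with $\|P_Vv\|\le\eta$ satisfies the hypothesis of Lemma B.1 for all $A_j$, with $O(\eta)$ in place of $\eta$.

*Correctness.* Call a node *valid* if $\|u^*-u_0\|\le R$. The root is valid, and the center of a valid leaf is $\beta$-optimal. We show that, for small $\eta$, every other valid node lists a $\beta$-optimal point or has a valid child.

*Case 1: $\mathbb P[\tilde t\le-k]\ge\alpha_1$.* Let $\|u-u_0\|\le2R$, let $v\perp V$ be a unit vector, and let $|y|\le Y$. The event defining $F(u)$ is
$$\{\tilde t\le(u-u_0)\cdot\tilde g/R\}.$$
Given $v\cdot\tilde g=y$, the right side is normal, with mean at most $2Y$ in absolute value and standard deviation at most 2. By Lemma B.1 and the choice of $k$, the event has conditional probability at least $\alpha_2=\Phi(3/M)$.

By Lemma 4.2(ii), $F$ is concave along directions orthogonal to $V$ within distance $2R$ of $u_0$. So the objectives in step 2 are concave. The cube containing $P_Vu^*$ yields a point with error at most $\beta/4+\beta/2+\beta/4$.

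*Case 2: $\mathbb P[\tilde t\le-k]<\alpha_1$.* If the first child is not valid, write $u^*-u_0=sRv$ with $\|v\|=1$ and $s\in(1/2,1]$. We claim that $\|P_Vv\|>\eta$ once $\eta$ is small enough, depending only on $\alpha_0$. Given the claim, some net point satisfies $e\cdot(u^*-u_0)\ge\eta R/4$. Then
$$\|u^*-u_0-\eta Re/4\|^2\le(1-\eta^2/16)R^2.$$
Projection onto $U$ does not increase this distance, so the corresponding child is valid.

Suppose that the claim fails along a sequence of instances with $\eta\to0$. Pass to a subsequence along which $s$ converges, $F(u^*)\to\Phi(z^*)\ge\alpha_0$, and $(\tilde t,v\cdot\tilde g)$ converges in law on $[-\infty,\infty]\times\mathbb R$. By Lemma B.1, the limit $(\tilde t_\infty,\tilde y)$ has independent coordinates. By (F1) and passage to the limit, $\Psi(t)=\Phi^{-1}(\mathbb P[\tilde t_\infty\le t])$ is concave. The portmanteau theorem and $F(u_0)\le F(u^*)$ give
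$$\mathbb P[\tilde t_\infty\le s\tilde y]\ge\Phi(z^*),\qquad\mathbb P[\tilde t_\infty<0]\le\Phi(z^*),\qquad\mathbb P[\tilde t_\infty<-k]\le\alpha_1.$$

By the first inequality, the convex set $\mathcal C=\{(y,y'):y'\le\Psi(sy)\}$ has Gaussian measure at least $\Phi(z^*)$. If $z^*=\infty$, this contradicts the third inequality.

Otherwise, the second inequality shows that $(0,z^*)$ is not interior to $\mathcal C$. So $\mathcal C$ lies in a half-plane whose boundary passes through $(0,z^*)$. Since $z^*>0$, the only such half-plane of measure at least $\Phi(z^*)$ is $\{y'\le z^*\}$. Thus $\mathcal C$ fills this half-plane up to a null set. This again contradicts the third inequality, because $\alpha_1<\Phi(z^*)$. The claim follows, and rescaling $\epsilon$ completes the proof. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.2

Write $z=z_{1-\delta}\le\sqrt{2L}$. Model quitting as a known transition to an absorbing state with reward zero, and set $1/N_x=0$ on the added pairs. Lemmas A.2–A.5 still apply. Replacing quitting by a real action cannot lower the return under any kernel, because rewards are nonnegative.

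*Step 1: an upper bound for competitors.* For a stationary $\pi$, let $G(\pi,u)_x=\gamma\nu^\pi_xu$ and $G^\pi=G(\pi,\bar v^\pi)$. Extend $G^\pi$ linearly to mixtures. Suppose that a fixed array satisfies $\|G_x\|_\infty\le\nu^\pi_x$ for all $x$. Applying Lemma A.1 row by row gives a standard normal $\tilde g$ such that, w.h.p.,
$$\Big|\sum_x\Delta_x\cdot G_x-\|G\|\,\tilde g\Big|\lesssim L\kappa(\pi).\tag{7}$$
Apply Lemma A.5 with $u=\bar v^\pi$ to each component of a mixture, then (7) and (F2). For every $\pi\in\Pi$, this gives
$$\mathfrak P_\delta(\pi)\le J(\pi,\bar P)-z\|G^\pi\|+CL^{3/2}\kappa(\pi).\tag{8}$$

*Step 2: one iteration.* Write $w=w^t$, $u=v^t$ and $\omega=(w_x-\bar p_x\cdot w_x)/N_x$. Then $\bar p_x\cdot\omega=0$ and $\bar p_x\cdot\omega^2\le z^2/N_x$. Since $(-1-\omega)_+\le\omega^2/4$, clipping and normalizing each move $\bar p_x\circ(1+\omega)$ by at most $z^2/(4N_x)$ in $\ell_1$ norm. Hence, for $\|v\|_\infty\le1$,
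$$\Big|(q_x-\bar p_x)\cdot v-\frac{\operatorname{Cov}_x(w_x,v)}{N_x}\Big|\le\frac L{N_x},\qquad\frac{|\operatorname{Cov}_x(w_x,v)|}{N_x}\le z\sqrt{\frac{\operatorname{Var}_x(v)}{N_x}}.\tag{9}$$

The quit action ensures that $u\in[0,1]^{\mathcal S}$. Let $d_x\ge0$ be the Bellman gaps of the MDP solved in this iteration. Under any stationary $\pi$, the function $u$ has residual $r+e$, where
$$e_x=\gamma(q_x-\bar p_x)\cdot u-\lambda/N_x+d_x.$$
Use (9) together with Lemma A.2, and with Lemma A.4 for $c_x=\lambda/N_x+d_x$. This gives
$$p_0\cdot u=J(\pi,\bar P)+\langle w,G(\pi,u)\rangle-\lambda\kappa+\nu[d]+O(L\kappa),\tag{10}$$
$$T(u-\bar v^\pi)\lesssim L(\lambda\kappa+\nu[d])+1/n.\tag{11}$$
The hidden constants do not depend on $\lambda$.

*Step 3: every iterate has a high value.* For a stationary competitor $\pi$, we have $\kappa\ge1/n$. By (9), (11), the AM–GM inequality and $\lambda\ge L^2$,
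$$|\langle w,G(\pi,u)-G^\pi\rangle|\le z\sqrt{\kappa\,T(u-\bar v^\pi)}\le\nu[d]+C\lambda\kappa.$$
Substituting into (10) gives
$$p_0\cdot u\ge J(\pi,\bar P)+\langle w,G^\pi\rangle-C\lambda\kappa(\pi).$$
This inequality extends linearly to mixtures. Since $\|w\|\le z$, (8) yields
$$p_0\cdot v^t\ge\mathfrak P_\delta(\pi)-C\lambda\kappa(\pi)\qquad\text{for all }t\text{ and all }\pi\in\Pi.\tag{12}$$

*Step 4: the mixture attains the average value.* For $\pi=\pi^t$ we have $\nu[d]=0$. By Lemma A.5, (10) and (11), w.h.p.
$$J(\pi^t,\tilde P)\ge p_0\cdot v^t-\langle w^t,G^t\rangle+\sum_x\Delta_x\cdot G^t_x+(\lambda-CL\sqrt\lambda)\,\kappa(\pi^t)-C/n.$$
Average over $t$, and let $\bar G$ be the average of the $G^t$. By (F3), the average of $\langle w^t,G^t\rangle$ is at most $-z\|\bar G\|+1/n$. Now apply (7) to $\bar G$. For large $C_2$, the terms $(\lambda-CL\sqrt\lambda)\kappa(\pi^t)$ absorb its error. Thus w.h.p.
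$$J(\hat\pi,\tilde P)\ge\frac1K\sum_tp_0\cdot v^t+\|\bar G\|(z+\tilde g)-C/n.$$
By (F2), $\mathfrak P_\delta(\hat\pi)\ge\frac1K\sum_tp_0\cdot v^t-C/n$. Combining this with (12) proves the theorem. ∎

### C.2 Proof of Theorem 5.3

Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\epsilon_0$ of the clauses can be satisfied (Feige, 1998). Let $\epsilon$ be a constant much smaller than $\epsilon_0$. Assume $N\ge H/\epsilon^2$, and put
$$a=\lceil\epsilon N/H\rceil,\qquad\theta=\epsilon H/N.$$

*Construction.* An absorbing goal has reward $1/H$, and all other rewards are zero. A block consists of two twin copies of the following states.

- Each clause $i$ has a *waiting state*. Its only action moves to the clause's choice state with probability $\tilde p_i\sim\operatorname{Beta}(a,N-a)$, and otherwise stays.
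- The *choice state* has three actions, which lead deterministically to the states of the clause's variables.
- Each *variable state* has one action per truth value. The action leads to the goal or to the waiting state of one of the variable's five clauses, with Dirichlet parameters $(5N^2,N^2,\dots,N^2)$. The waiting state lies in the same copy if the truth value satisfies that clause, and in the twin copy otherwise.

Deterministic rows have count $N$. The MDP consists of $M$ independent blocks, and $p_0$ is uniform on the waiting states.

Let $\operatorname{sat}(\pi)$ be the probability that the first truth value chosen satisfies the initial clause. It can be computed from $\pi$ in polynomial time. Within each copy, a stationary policy defines a random assignment. Hence $\operatorname{sat}(\pi)$ is at most the maximum satisfiable fraction of clauses, also for mixtures. If the formula is satisfiable, some deterministic policy has $\operatorname{sat}(\pi)=1$.

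*The expected return.* First replace the variable rows by their means. In the Pólya urn representation, the $t$-th draw from these rows can be coupled to a draw from the mean row, except with probability at most $t/(10N^2)$. Under the mean rows, a $t$-th draw occurs with probability $2^{1-t}$. So the replacement changes $\mathbb EJ(\pi,\tilde P)$ by $O(N^{-2})$, which is $O(\epsilon\theta)$.

Given $\tilde p_i$, the expected discount from waiting state $i$ through the following variable transition is
$$\tilde q_i=\psi(H\tilde p_i),\qquad\psi(y)=\frac{\gamma^3y}{1+\gamma y}.$$
The $\tilde q_i$ are independent copies of a variable $\tilde q\in[0,1]$, with mean $\bar q\le2\epsilon$. For a stationary policy, the expected return after the replacement is
$$\sum_{t\ge1}2^{-t}\,\mathbb E[\tilde q_{i_1}\cdots\tilde q_{i_t}].$$
Here $i_1,i_2,\dots$ is the sequence of waiting states conditioned on avoiding the goal. Its law does not depend on the $\tilde p_i$.

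The variable $H\tilde p_i$ has mean at most $2\epsilon$ and variance of order $\theta$. By (2), its fourth central moment is $O(\theta^2)$. The function $\psi$ is 1-Lipschitz, so $\|\tilde q-\bar q\|_4\lesssim\sqrt\theta$. Its slope on $[0,1]$ is at least $1/32$. For independent copies $\tilde y,\tilde y'$ of $H\tilde p_i$, we therefore have
$$\operatorname{Var}\tilde q\gtrsim\mathbb E\big[(\tilde y-\tilde y')^2\,1\{\tilde y,\tilde y'\le1\}\big]\ge2\operatorname{Var}\tilde y-O(\theta^2)\gtrsim\theta.$$

Since $\mathbb P[i_2=i_1]=\operatorname{sat}(\pi)/5$, the expectation for $t=2$ equals $\bar q^2+\operatorname{Var}(\tilde q)\operatorname{sat}(\pi)/5$. For $t\ge3$, the inequalities of Jensen and Hölder, followed by Taylor's theorem, give
$$0\le\mathbb E[\tilde q_{i_1}\cdots\tilde q_{i_t}]-\bar q^{\,t}\le\mathbb E\tilde q^{\,t}-\bar q^{\,t}\le t^2\,\mathbb E\big[(\tilde q-\bar q)^2\max(\tilde q,\bar q)\big]\lesssim t^2\epsilon\theta.$$
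Consequently, uniformly over $\pi\in\Pi$,
$$\mathbb EJ(\pi,\tilde P)=\sum_{t\ge1}(\bar q/2)^t+\frac{\operatorname{Var}\tilde q}{20}\operatorname{sat}(\pi)+O(\epsilon\theta).$$
For small enough $\epsilon$, there is thus a constant $c>0$ with the following property. In expected return, every policy with $\operatorname{sat}\le1-\epsilon_0$ is worse than every policy with $\operatorname{sat}=1$ by at least $4cH/N$.

*From expectations to quantiles.* Both $J(\pi,\tilde P)$ and $J^\star(\tilde P)-J(\pi,\tilde P)$ are averages of $M$ independent variables in $[0,1]$, one for each block. Take $M=\lceil N^2/(c^2\delta)\rceil$. By Chebyshev's inequality, $\mathfrak P_\delta(\pi)$ and $\mathfrak R_\delta(\pi)$ are within $c/N$ of the corresponding expectations, for every $\pi\in\Pi$.

If the formula is satisfiable, any policy that is $cH/N$-optimal for either objective therefore has $\operatorname{sat}>1-\epsilon_0$. In the other case no policy does. The instance and its total count $n$ have polynomial size, so computing such a policy decides the gap problem. ∎
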